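# HVI: Helly Value Iteration for Nash Equilibria of Markov Games with Few Latent Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In many multi-agent systems, the rewards of $N$ agents are linear combinations of $K\ll N$ latent objectives. We show that such a Markov game can be solved through games with only $K+1$ players, provided that policies may depend on the history and no single step is decisive. Suppose that actions are observed, the horizon is $H$, and one joint action changes any expected total reward by at most $\Delta$. For every reference policy, **H**elly **V**alue **I**teration (**HVI**) builds a joint policy in which at most $K+1$ agents leave the reference at a time and all agents randomize independently. After any history, no agent can gain more than $O(\Delta\sqrt{H\log(NH)})$ in total by deviating. With a public lottery and a deterministic reference, the gain is at most $\Delta$.

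Given a generative model with $m$ actions per agent, the first guarantee can be attained from $\tilde O(K|\mathcal S|H^6m^{K+2})$ samples. This is logarithmic in $N$ and does not require identifying the objectives. Among bounds with a fixed polynomial dependence on $H$, the exponent of $m$ is optimal up to an additive constant. For a known model, we obtain a polynomial-time algorithm for two-team constant-sum games. We also obtain exact equilibria of this form in unichain average-reward games. Under a bounded-span condition, we obtain approximate Nash equilibria that use only the states and a $K$-dimensional latent reward signal.

## 1 Introduction

Agents in multi-agent reinforcement learning (MARL) often pursue the same few goals with different priorities. Sun and Shi (2025) model this by writing each agent's reward as a mixture of $K$ latent objectives. They observe that the value functions inherit this decomposition, so that $K$ critics can serve $N$ agents. Their theory concerns the asymptotic behavior of an actor-critic method. It leaves open whether a small $K$ makes it easier to find a joint policy that no agent wants to leave. Without structure, learning such a Nash equilibrium takes exponentially many samples in $N$ (Rubinstein, 2016; Song et al., 2022).

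**Limitations of Existing Routes to Equilibrium.** Few objectives alone do not remove the difficulty. Two-team zero-sum games have a single objective, yet their one-shot equilibria are PPAD-hard at inverse-polynomial accuracy (Anagnostides et al., 2026). This hardness passes to Markov policies at long horizons.

History-dependent policies alone do not remove it either. They give efficient algorithms for two-player repeated games (Littman and Stone, 2005). However, three-player repeated games are PPAD-hard (Borgs et al., 2010), and the sample complexity remains exponential in $N$ (Foster et al., 2023). This raises the following question:

*Can the number of latent objectives replace the number of agents in the cost of reaching equilibrium?*

**Our Contribution: Helly Value Iteration (HVI).** We show that it can, when the two ingredients are combined. Any $K+1$ agents can be satisfied simultaneously by solving the game among them with everyone else frozen. Since payoff vectors lie in a $K$-dimensional space, Helly's theorem turns these small solutions into a single payoff vector that can be delivered in $N$ ways. In the $i$-th way, agent $i$ always best responds. When an agent deviates, play moves to that agent's way. Further deviations gain nothing, and the target payoff stays the same for everyone.

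Below, $\Delta$ bounds the effect of one joint action on total rewards.

- **Structure.** With observed actions, $K+1$ active agents at a time suffice for an $O(\Delta\sqrt{H\log(NH)})$-subgame-perfect equilibrium (Theorem 3.1). In unichain average-reward games, they suffice for an exact one (Theorem 3.5).
- **Learning.** With a generative model, the finite-horizon guarantee costs $\tilde O(K|\mathcal S|H^6m^{K+2})$ samples (Theorem 3.2). For $K\ge 8$, it requires $\Omega_K(m^{K-2})$ samples at horizon $H=m^5$ (Theorem 3.3).
- **Computation.** For a known model, polynomially many $(K+1)$-player normal-form games suffice. For $K=1$ this gives a polynomial-time algorithm (Theorem 3.4).
- **Information.** If value functions have span at most $\tau$, agents who see only the states and the latent rewards can reach an $\tilde O(\tau\sqrt{NH})$-Nash equilibrium with $K(K+1)$ active agents at a time (Theorem 3.6).

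## 2 Our Method: Helly Value Iteration (HVI)

**Preliminaries.** We consider a finite Markov game with agents $\mathcal N=\{1,\dots,N\}$, states $\mathcal S$, action sets $\mathcal A^i$ of size at most $m$, transition kernel $P$ and horizon $H$. We take $N,m\ge2$. At step $t$ the agents choose a joint action $a_t\in\mathcal A=\prod_i\mathcal A^i$. They receive rewards $r_t\in[0,1]^N$ with conditional mean $R(s_t,a_t)$. A *repeated game* is the case of one state.

The game has $K\ge1$ *latent objectives* if

$$R(s,a)=c+\Gamma F(s,a),\qquad c\in\mathbb R^N,\quad \Gamma\in\mathbb R^{N\times K},\quad F(s,a)\in\mathbb R^K. \tag{2.1}$$

We write $\mathcal L$ for the column space of $\Gamma$.

A *profile* $x=(x^1,\dots,x^N)$ consists of independent mixed actions. Functions of joint actions extend to profiles by expectation. A *policy* maps histories to mixed actions, and a *joint policy* lists one policy per agent. Unless stated otherwise, states and actions are public and there is no shared randomness.

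The *gap* of a joint policy at a history is the most that one agent can add to its expected remaining **total** reward by changing its policy. The joint policy is an *$\varepsilon$-Nash equilibrium* if the gap at the start is at most $\varepsilon$. It is *$\varepsilon$-subgame-perfect* if the gap is at most $\varepsilon$ at every history. Total rewards range over $[0,H]$, so the aim is $\varepsilon\ll H$.

A *reference policy* $\mu$ assigns a profile $\mu(s)$ to each state. A profile at $s$ is *$k$-local* if it differs from $\mu(s)$ for at most $k$ agents. A joint policy is $k$-local if it plays a $k$-local profile after every history.

### 2.1 Framework: Local Subgames and the Helly Value

Fix a state and a payoff table $Q:\mathcal A\to\mathbb R^N$. In the *subgame* of $D\subseteq\mathcal N$, the agents in $D$ play with payoffs $Q^i$ while the others follow $\mu$. Let $x_D$ be a Nash equilibrium of this subgame, viewed as a profile of all $N$ agents.

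The profile $x_D$ need not satisfy anyone outside $D$. We therefore look for a payoff vector that is compatible with satisfying each agent separately. Define the *Helly value*

$$\mathrm{Val}(Q)=\bigcap_{i\in\mathcal N}\operatorname{conv}\big\{Q(x):\ x\text{ is }(K+1)\text{-local and agent }i\text{ best responds at }x\big\}.$$

Unlike the set of Nash payoffs, this set is always convex.

**Proposition 2.1 (Common Latent Value).** *Let $k\ge1$. To each $D\subseteq\mathcal N$ with $|D|\le k(K+1)$, attach a point $y_D$ of a fixed affine space of dimension at most $K$. Then*

$$\bigcap_{B\subseteq\mathcal N,\ |B|\le k}\operatorname{conv}\{y_D: D\supseteq B\}\neq\emptyset .$$

*In particular, if $Q$ takes values in such a space, then $\mathrm{Val}(Q)\ne\emptyset$.*

The proof is in Appendix B.1.

### 2.2 Backward Induction with Latent Critics

A *Markov control* $\nu$ assigns a distribution on $\mathcal A$, possibly correlated, to each pair $(t,s)$. Let $Q^\nu_t$ and $V^\nu_t$ be its $\mathbb R^N$-valued value functions. The critic decomposition of Sun and Shi (2025) follows from (2.1) by linearity. Here it reads

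$$Q_t^\nu(s,a),\ V^\nu_t(s)\ \in\ (H-t+1)c+\mathcal L. \tag{2.2}$$

Set $V_{H+1}=0$ and $Q_t=R+PV_{t+1}$. At each $(t,s)$, apply Proposition 2.1 with $k=1$ and $y_D=Q_t(s,x_D)$. This gives a vector $V_t(s)$ and, for each agent $i$, a lottery $\lambda^i_{t,s}$ on $\{x_D:i\in D\}$ such that

$$\mathbb E_{x\sim\lambda^i_{t,s}}\,Q_t(s,x)=V_t(s). \tag{2.3}$$

We call $\lambda^i_{t,s}$ the *menu* of agent $i$. By induction, $V=V^\nu$ for the control $\nu$ that draws $x\sim\lambda^1_{t,s}$ and then $a\sim x$. Hence (2.2) holds and the recursion can continue.

### 2.3 Algorithm

Execution keeps one agent as the *leader* and plays from its menu. Call a profile *relevant* at $(t,s)$ if it differs for at most one agent from a profile in the support of a menu. Relevant profiles are $(K+2)$-local.

Let $\rho$ be the least number $\rho\ge 1$ with $\|Q_t(s,x)-Q_t(s,x')\|_\infty\le\rho$ for all $(t,s)$ and all relevant $x,x'$. Put

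$$\Lambda=\sqrt{H\log(2NH)},\qquad \theta=2\rho\Lambda,\qquad \beta=\rho^{-1}\sqrt{8\log(2N)/H}.$$

**Algorithm 1 (Execution of HVI).** Start with leader $\ell=1$ and ledgers $Z^i=0$. At each step $t$, with $\lambda=\lambda^\ell_{t,s_t}$:

1. **Balance.** For $x$ in the support of $\lambda$, let $d(x)=Q_t(s_t,x)-\mathbb E_\lambda Q_t(s_t,\cdot)$. Choose $x_t$ in the support to minimize
$$\sum_i\cosh\Big(\beta\Big[d^i(x)+\sum_{u<t}d^i_u\Big]\Big),$$
breaking ties in a fixed order. Set $d_t=d(x_t)$.
2. **Act.** Each agent $i$ independently draws $a_t^i\sim x_t^i$.
3. **Record.** Let $g^i_t=Q^i_t(s_t,(a^i_t,x_t^{-i}))-Q^i_t(s_t,x_t)$. For each $i\neq\ell$, set $Z^i\leftarrow\max\{0,Z^i+g^i_t\}$.
4. **Switch.** If some $Z^i>\theta$, make the smallest such $i$ the leader and reset all ledgers to zero.

Every agent can compute these quantities from the public history.

## 3 Theoretical Results

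**Assumption 3.1.** The game has $K$ latent objectives, as in (2.1).

This includes mixed-membership rewards, where the rows of $\Gamma$ are probability vectors. It also includes competitive games. The functions $F$ and $P$ may depend arbitrarily on the actions of all agents.

**Assumption 3.2.** There is $\Delta\ge1$ such that $\|Q^\nu_t(s,a)-Q^\nu_t(s,a')\|_\infty\le\Delta$ for all Markov controls $\nu$ and all $t,s,a,a'$.

This always holds with $\Delta=H$, but the results are informative only for much smaller $\Delta$. Section 4 lists standard cases in which $\Delta$ does not grow with $H$.

**Assumption 3.3.** Every stationary Markov control induces a chain with a single recurrent class.

This unichain condition is used only in Theorem 3.5.

**Assumption 3.4.** Actions are not observed. After each step, a public signal $f_t\in\mathbb R^K$ is announced, with conditional mean $F(s_t,a_t)$ and $c+\Gamma f_t\in[0,1]^N$. There is $\tau\ge1$ such that $\|V^\nu_t(s)-V^\nu_t(s')\|_\infty\le\tau$ for all $\nu,t,s,s'$.

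This is used only in Theorem 3.6.

**Theorem 3.1 (Local equilibria).** *Under Assumptions 3.1 and 3.2, let $\mu$ be any reference policy.*

*(i) Algorithm 1 is $(K+1)$-local and $10\Delta\Lambda$-subgame-perfect. After every history ending in state $s$ at step $t$, each agent's expected remaining reward is within $\sqrt2\Delta\Lambda$ of $V^i_t(s)$.*

*(ii) Suppose that $\mu$ is deterministic and a public lottery is held at the start of each step. Then some $(K+1)$-local joint policy is $\Delta$-subgame-perfect. Its expected remaining reward, evaluated before the lottery, equals $V_t(s)$ after every history.*

In (ii), deviating at all $H$ steps is worth no more than the stake of a single step. The lottery is seen by everyone, so it provides no private correlation.

**Theorem 3.2 (Sample complexity).** *Under Assumptions 3.1 and 3.2, suppose that rewards and next states can be sampled at any state and joint action. Let $\mu$ be uniform and $\delta\in(0,1)$. There is an algorithm that knows $K$ but not $c,\Gamma,F,P$ or $\Delta$, uses*

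$$O\Big(|\mathcal S|\,H^6\,m^{K+2}\big[K\log(Nm)+\log(|\mathcal S|H/\delta)\big]\Big)$$

*samples, and with probability at least $1-\delta$ returns a $(K+1)$-local, $25\Delta\Lambda$-subgame-perfect joint policy.*

All sampled joint actions are uniformly random. The objectives are never estimated, so no identifiability or conditioning assumption is needed.

**Theorem 3.3 (Lower bound).** *For each $K\ge3$ there is $c_K>0$ such that the following holds for all sufficiently large $m$ and all $H$. Suppose that a randomized algorithm makes at most $q$ exact queries to $R$. Suppose also that, on every repeated game with $K+1$ agents satisfying Assumption 3.1, it returns an $\frac{H}{2(K+1)m^2}$-Nash equilibrium with probability at least $1/2$. Then*

$$q+H\ge c_K\,m^{K-2}.$$

At $H=m^5$ and large $m$, the guarantee of Theorem 3.2 meets this accuracy. For $K\ge8$ it therefore requires $\Omega_K(m^{K-2})$ samples. A bound of the form $\tilde O_K(H^pm^\alpha)$ must then have $\alpha\ge K-2-5p$.

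**Theorem 3.4 (Computation).** *Under Assumptions 3.1 and 3.2, let $\mu$ be deterministic and suppose that $R$ and $P$ can be evaluated. One can compute menus for which Algorithm 1 is $15\Delta\Lambda$-subgame-perfect using*

- *$m^{K+2}\operatorname{poly}(N,|\mathcal S|,H)$ evaluations and arithmetic operations, and*
- *$\operatorname{poly}(N,|\mathcal S|,H)$ calls to a solver for $(1/H)$-Nash equilibria of normal-form games with at most $K+1$ players.*

*The total number of operations is polynomial if $K=1$, or if $K$ and $m$ are fixed.*

The case $K=1$ contains all two-team constant-sum Markov games, with any number of independent agents on each side.

**Theorem 3.5 (Average reward).** *Under Assumptions 3.1 and 3.3, for every $\mu$ there are $y\in\mathbb R^N$ and $h:\mathcal S\to\mathcal L$ such that*

$$y+h(s)\in\mathrm{Val}\big((R+Ph)(s,\cdot)\big)\qquad\text{for all }s. \tag{3.1}$$

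*Moreover, the infinite-horizon game has a $(K+1)$-local exact subgame-perfect equilibrium. After every history, its expected average reward converges to $y$, and no deviation gives agent $i$ an expected average reward with limit superior above $y^i$.*

**Theorem 3.6 (Latent signals only).** *Under Assumptions 3.1 and 3.4, for every $\mu$ there is a $K(K+1)$-local joint policy that depends only on states and signals and is an $O(\tau\sqrt{NH\log(2H)})$-Nash equilibrium. This holds even if the deviator sees all past actions.*

All proofs are in Appendix B.

## 4 Examples

**Games with a Small Stake.** Assumption 3.2 holds in each of the following cases.

1. If transitions do not depend on actions, as in repeated games, then $\Delta=1$.
2. If the state is reset to a fixed distribution every $\tau$ steps, then $\Delta=\tau$.
3. If all the distributions $P(\cdot|s,a)$ are within total variation $1-1/\tau$ of each other, then $\Delta=\tau$. Indeed, the span of each value function over states obeys $\operatorname{sp}V_t\le1+(1-1/\tau)\operatorname{sp}V_{t+1}\le\tau$, and the same bound holds for $Q_t$. This also gives the span condition in Assumption 3.4.
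4. If, at each state, changing the joint action moves $P(\cdot|s,a)$ by at most $\kappa/H$ in total variation, then $\Delta=1+\kappa$. This covers finely discretized continuous-time games, including those with absorbing states.

**Tug of War.** Two teams of $n$ agents repeatedly choose whether to pull, and the reference is to rest. Let $F$ be the difference between the numbers of pullers, divided by $2n$. The teams receive $\frac12\pm F$. The only exact Markov equilibrium has everyone pulling.

One choice of menus lets just the leader and one opponent pull. If a third agent starts pulling, it becomes the leader, and again only one agent on each side is asked to pull. The deviator has merely taken over a teammate's job.

**Dependence on $\Delta$ Is Necessary for Locality.** Take $K$ teams of three agents with binary actions and reference action $0$. Fix an integer $\Delta\le H$. In each of the first $\Delta$ steps, a team receives the fraction of its members who played $1$ at step one. Later rewards are zero.

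Under a $(K+1)$-local policy, at least $2K-1$ of the $3K$ agents play $0$ at step one. Even with a public lottery, some agent therefore plays $0$ with probability at least $1/3$. It gains at least $\Delta/9$ by switching, so Theorem 3.1(ii) is tight up to a constant.

## 5 Conclusion and Limitations

When no single step is decisive and policies have memory, the exponent in the sample complexity of Nash equilibrium is set by the number of latent objectives. The number of agents enters only logarithmically.

Our equilibria depend on the history, and we do not guarantee that they have high welfare. The learning result is tabular, uses a generative model, and has a power of $H$ that we have not optimized. Theorem 3.2 makes no running-time claim, and Theorems 3.4 to 3.6 use a known model. It remains open whether the locality $K(K+1)$ and the factor $\sqrt N$ in Theorem 3.6 are necessary.

# Appendix

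## A Related Work

**Algorithmic Folk Theorems.** Folk theorems support payoffs by threats of punishment; Dutta (1995) treats stochastic games. The closest algorithms are those of Littman and Stone (2005) and Munoz de Cote and Littman (2008), both for two players. With more players, Kontogiannis and Spirakis (2008) allow correlated threats, and Halpern et al. (2014) use cryptography against computationally bounded players. We allow unrestricted deviators and use no private correlation. To our knowledge, the reduction to $(K+1)$-player games through the dimension of the payoff space is new.

**Learning with Many Agents.** Song et al. (2022) obtain sample bounds polynomial in $N$ for correlated equilibria and for Markov potential games. Kalogiannis et al. (2023) compute stationary Nash equilibria for one team facing a single adversary. Our games may be general-sum with many agents on every side, at the price of history dependence.

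**Lower Bounds.** Babichenko (2016) and Rubinstein (2016) prove exponential query bounds for one-shot games. Bernasconi et al. (2026) prove them for min-max optimization. In a repeated game, a Markov policy with gap $\varepsilon H$ plays an $N\varepsilon$-Nash equilibrium of the stage game at some step. By Anagnostides et al. (2026), the Markov analogue of the case $K=1$ of Theorem 3.4 is therefore PPAD-hard.

Theorem 3.3 combines the "kibitzer" construction of Borgs et al. (2010), also used by Foster et al. (2023), with quadratic imitation payoffs as in Babichenko (2016). We replace the usual group of imitators by one checksum agent, which gives the exponent $K-O(1)$.

**Monitoring and Balancing.** Tomala (1999) studies repeated games with observable payoff vectors. Renault and Tomala (2004) use approachability to punish several suspects at once, an idea that underlies Theorem 3.6. Replacing public lotteries by deterministic schedules is classical (Fudenberg and Maskin, 1991), and our rule uses the hyperbolic cosine potential of Spencer (1977). The ledgers apply the test of Page (1954) to counterfactual advantages (Foerster et al., 2018). Assumption 3.2 resembles the recoverability condition of Ross et al. (2011).

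## B Theoretical Results

### B.1 Proof of Proposition 2.1

Helly's theorem states that finitely many convex sets in $\mathbb R^K$ have a common point whenever every $K+1$ or fewer of them do. Take at most $K+1$ sets $B$ of size at most $k$. Their union $D$ has size at most $k(K+1)$, and $y_D$ lies in each of the corresponding hulls. This proves the first claim. For the second, take $k=1$ and $y_D=Q(x_D)$. ∎

### B.2 Auxiliary Results

We use Hoeffding's lemma: if $X$ lies in an interval of length $\rho$, then $\mathbb Ee^{\beta X}\le e^{\beta\mathbb EX+\beta^2\rho^2/8}$.

**Lemma B.1 (Balancing).** *Apply step 1 of Algorithm 1 to any sequence of lotteries, each with a payoff range at most $\rho$ in every coordinate. Then along every history and for all $t_0\le t_1\le H$,*

$$\Big\|\sum_{t=t_0}^{t_1}d_t\Big\|_\infty\le\rho\sqrt{2H\log(2N)}.$$

*Proof.* Let $\Psi_t=\sum_i\cosh(\beta\sum_{u\le t}d^i_u)$, so that $\Psi_0=N$. Under the current lottery, $d(x)$ has mean zero. A minimum is at most an average, so Hoeffding's lemma gives $\Psi_t\le e^{\beta^2\rho^2/8}\Psi_{t-1}$. Since $\cosh z\ge e^{|z|}/2$,

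$$\Big|\sum_{u\le t}d^i_u\Big|\le\frac{\log(2N)}\beta+\frac{\beta\rho^2H}8=\rho\sqrt{H\log(2N)/2}.$$

A sum over an interval is a difference of two such sums. ∎

**Lemma B.2 (Execution).** *Run Algorithm 1 with arbitrary tables $Q_t$ and finitely supported menus. Let $V_1,\dots,V_{H+1}:\mathcal S\to\mathbb R^N$ and $\eta\ge0$ satisfy the following for all $t,s,i$:*

- *(a) $\|Q_t(s,x)-(R+PV_{t+1})(s,x)\|_\infty\le\eta$ for every relevant $x$;*
- *(b) $Q^i_t(s,(a^i,x^{-i}))\le Q^i_t(s,x)+\eta$ for all $a^i$ and all $x$ in the support of $\lambda^i_{t,s}$;*
- *(c) $\|\mathbb E_{\lambda^i_{t,s}}Q_t(s,\cdot)-V_t(s)\|_\infty\le\eta$.*

*Start from any history at step $t_0$, fix $t_1$ with $t_0\le t_1\le H$, and put*

$$G^j=\sum_{t=t_0}^{t_1}r^j_t+V^j_{t_1+1}(s_{t_1+1})-V^j_{t_0}(s_{t_0}).$$

*If everyone follows the algorithm, then $|\mathbb EG^j|\le\sqrt2\rho\Lambda+2\eta H$. If only agent $j$ deviates, then $\mathbb EG^j\le(7+\sqrt2)\rho\Lambda+3\eta H$. In particular, if $V_{H+1}=0$, the joint policy is $(10\rho\Lambda+5\eta H)$-subgame-perfect.*

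*Proof.* Given the past, the other agents' actions have law $x_t^{-j}$ and are independent of $a^j_t$. Telescoping gives

$$\mathbb EG^j=\mathbb E\sum_{t=t_0}^{t_1}\Big[(R+PV_{t+1})^j\big(s_t,(a^j_t,x_t^{-j})\big)-V^j_t(s_t)\Big].$$

By (a) and (c),

$$\Big|\mathbb EG^j-\mathbb E\sum_{t=t_0}^{t_1}(g^j_t+d^j_t)\Big|\le2\eta H. \tag{B.1}$$

Lemma B.1 bounds $|\sum_td^j_t|$ by $\sqrt2\rho\Lambda$. If $j$ complies, then $\mathbb Eg^j_t=0$, which proves the first claim.

Now let $j$ deviate. For $i\ne j$, the variables $g^i_t$ are martingale differences with conditional range at most $\rho$. By the Azuma–Hoeffding inequality, their sum over a fixed interval exceeds $\theta$ with probability at most

$$e^{-2\theta^2/(H\rho^2)}=(2NH)^{-8}.$$

Let $E$ be the event that no such sum exceeds $\theta$, for any $i\neq j$ and any subinterval of $[t_0,t_1]$. A union bound gives $\Pr(E^c)\le1/H$.

Work on $E$, and cut $[t_0,t_1]$ into stretches after each reset. After the first reset, the ledger of each $i\ne j$ is either zero or a sum over a subinterval of $[t_0,t_1]$. It therefore never exceeds $\theta$. A second reset must then make $j$ the leader, and there is no third reset. Hence there are at most two stretches in which $j$ is not the leader.

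In such a stretch, $Z^j$ starts nonnegative, so the sum of the $g^j_t$ is at most the final value of $Z^j$ before any reset. That value is at most $\theta+\rho$. Whenever $j$ is the leader, (b) gives $g^j_t\le\eta$. On $E^c$ the whole sum is at most $\rho H$. Since $\Lambda\ge1$,

$$\mathbb E\sum_tg^j_t\le2(\theta+\rho)+\eta H+\rho\le7\rho\Lambda+\eta H.$$

With (B.1), this proves the second claim. The last claim follows by taking $t_1=H$ and using $7+2\sqrt2<10$. ∎

The lower bound uses the following result. Write $[n]=\{1,\dots,n\}$. A *discrete Brouwer function* is a map $\psi:[n]^d\to\{0,\pm e_1,\dots,\pm e_d\}$ such that $p+\psi(p)\in[n]^d$ for all $p$, and $\|\psi(p)-\psi(p')\|_\infty\le1$ whenever $\|p-p'\|_\infty\le1$.

**Theorem B.3 (Chen and Teng, 2007, Theorem 2.2).** *There is a constant $C$ such that, for $d\ge2$ and all sufficiently large $n$, every randomized algorithm that finds a zero of a discrete Brouwer function makes at least $(n/C^d)^{d-1}$ queries in expectation on some input.*

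### B.3 Proof of Theorem 3.1

(i) The tables of Section 2.2 satisfy the conditions of Lemma B.2 with $\eta=0$. They equal $Q^\nu$ for a Markov control $\nu$, so $\rho\le\Delta$. Both claims follow from the lemma.

(ii) Draw $x_t$ from the leader's menu using the public lottery. If some agents play outside the supports of their prescribed mixed actions, the smallest of them becomes the leader. The telescoping identity (B.1) holds with $\eta=0$, and $\mathbb Ed_t=0$ by (2.3). Compliance therefore yields exactly $V_t(s)$.

Suppose that only $j$ deviates, and write $x_t=x_D$. Either $j\in D$, so that $j$ best responds, or $x^j_t$ is deterministic. In both cases $g^j_t=0$ for every action in the support of $x^j_t$. The first action outside the support has $g^j_t\le\Delta$. After it, $j$ is the leader for the rest of the game, so $g^j_t\le0$. The total gain is at most $\Delta$. The same argument applies when the current lottery has already been drawn. ∎

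### B.4 Proof of Theorem 3.2

**The algorithm.** Set $V_{H+1}=0$. For $t=H,\dots,1$ and each $s$, draw $n$ fresh uniform joint actions $a_k$, with rewards $r_k$ and next states $s'_k$. Define

$$Q_t(s,x)=\frac1n\sum_{k=1}^n\omega_x(a_k)\big(r_k+V_{t+1}(s'_k)\big),\qquad\omega_x(a)=\prod_i|\mathcal A^i|\,x^i(a^i).$$

This expression is multilinear in $x$, so it is the extension of a payoff table. Take Nash equilibria $x_D$ of its subgames with $|D|\le K+1$. By linear programming, choose lotteries $\lambda^i_{t,s}$ on $\{x_D:i\in D\}$ that minimize

$$\max_i\big\|\mathbb E_{\lambda^i_{t,s}}Q_t(s,\cdot)-\mathbb E_{\lambda^1_{t,s}}Q_t(s,\cdot)\big\|_\infty. \tag{B.2}$$

Set $V_t(s)=\mathbb E_{\lambda^1_{t,s}}Q_t(s,\cdot)$. Return Algorithm 1 with these tables and menus.

**Estimation error.** Let $\nu$ be the Markov control given by the menus $\lambda^1$, and put $\xi=\frac12H^{-3/2}$. Assume inductively that $\|V_{t+1}-V^\nu_{t+1}\|_\infty\le(H-t)\xi$. Then $\|r_k+V_{t+1}(s'_k)\|_\infty\le2H$.

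Call a profile a *corner* if it is deterministic for at most $K+2$ agents and uniform for the rest. There are at most $(Nm+1)^{K+2}$ corners. For a corner $x$ we have $\mathbb E\omega_x=1$ and $\omega_x\le m^{K+2}$.

Condition on the samples used for later steps. The summands defining $Q_t(s,x)$ are then independent, with mean $(R+PV_{t+1})(s,x)$. Each coordinate has absolute value at most $2Hm^{K+2}$ and second moment at most $4H^2m^{K+2}$. Take

$$n=\big\lceil C'H^2m^{K+2}\xi^{-2}\big[K\log(Nm)+\log(|\mathcal S|H/\delta)\big]\big\rceil$$

for a large absolute constant $C'$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/H$,

$$\|Q_t(s,x)-(R+PV_{t+1})(s,x)\|_\infty\le\xi \tag{B.3}$$

for all states and corners. Every $(K+2)$-local profile is a mixture of corners, so (B.3) holds for these profiles as well. For all of them,

$$\|Q_t(s,x)-Q^\nu_t(s,x)\|_\infty\le(H-t+1)\xi\le H\xi. \tag{B.4}$$

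Averaging over $\lambda^1_{t,s}$ continues the induction. Thus (B.3) and (B.4) hold at all steps with probability at least $1-\delta$.

**Agreement of the menus.** The estimated table need not be low-dimensional. However, the points $Q^\nu_t(s,x_D)$ lie in the affine space (2.2). Proposition 2.1 therefore supplies lotteries whose $Q^\nu_t$-means coincide. By (B.4), the minimum in (B.2) is at most $2H\xi=H^{-1/2}$.

Lemma B.2 now applies with $\eta=H^{-1/2}$ and $\rho\le\Delta+2H\xi\le2\Delta$. The gap is at most $20\Delta\Lambda+5\sqrt H\le25\Delta\Lambda$. The number of samples is $|\mathcal S|Hn$, as claimed. ∎

### B.5 Proof of Theorem 3.3

Put $d=K-1$, $L=16d^2$ and $n=\lfloor m/(2dL)\rfloor$. Let $\psi$ be a discrete Brouwer function on $[n]^d$, extended multilinearly to each unit cube. The map $\phi(p)=p+\psi(p)$ sends $[1,n]^d$ into itself. Each coordinate of $\phi$ is $2$-Lipschitz for the $\ell_1$ norm, and evaluating $\phi$ takes at most $2^d$ queries.

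The vertices of a unit cube cannot carry opposite unit vectors. Hence $\|\psi(p)\|_1=1$ throughout any cube that has no zero vertex.

**The game.** Agents $1,\dots,d$ choose $a^j\in\frac1L\mathbb Z\cap[1,n]$. A checksum agent $0$ chooses $a^0\in\frac1L\mathbb Z\cap[d,dn]$.

For $j\ge1$, form $p^j(a)$ from $(a^1,\dots,a^d)$ by replacing coordinate $j$ with $a^0-\sum_{l\ge1,\,l\ne j}a^l$, clipped to $[1,n]$. Define the targets

$$T_0=\sum_{l=1}^da^l,\qquad T_j=\phi_j(p^j(a))\quad(1\le j\le d).$$

No target $T_j$ depends on $a^j$.

A last agent, the kibitzer, names an agent $j\in\{0,\dots,d\}$ and an action $b$ of that agent. Everyone receives $1/2$. In addition, agent $j$ pays the kibitzer

$$\frac{(a^j-T_j)^2-(b-T_j)^2}{2d^2n^2}\in\Big[-\frac12,\frac12\Big].$$

There are $K+1$ agents, each with at most $2dnL\le m$ actions. Their rewards have a constant sum, so (2.1) holds.

Fix a profile. Let $\bar a^j$ and $\bar T_j$ denote means, and let $v_j$ be the variance of $a^j$. By independence, the expected numerator under the proposal $(j,b)$ is

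$$v_j+(\bar a^j-\bar T_j)^2-(b-\bar T_j)^2. \tag{B.5}$$

**The kibitzer earns little in equilibrium.** Agent $j$ can make its expected payment nonpositive at every step by playing the grid point nearest to $\bar T_j$. In an $\varepsilon$-Nash equilibrium, each of the $K$ ordinary agents therefore pays at most $\varepsilon$ in expected total. Hence no deviation earns the kibitzer more than $(K+1)\varepsilon$ in expected payments. For the stated accuracy, this bound is $H/(2m^2)$.

**The kibitzer earns more away from zeros.** Let $\bar p=(\bar a^1,\dots,\bar a^d)$ and fix a unit cube containing it. Call the step *solved* if this cube has a zero vertex. At an unsolved step, the kibitzer can make (B.5) at least $3/(4L^2)$ in expectation. There are three cases.

1. Suppose that some $v_j\ge1/L^2$. Propose an unbiased random rounding of $\bar a^j$ to its neighboring grid points. Its variance is at most $1/(4L^2)$, which gives the bound.
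2. Suppose that $|\bar a^0-\bar T_0|\ge1/L$. Propose for agent $0$ the grid point nearest to $\bar T_0$. This again gives the bound.
3. Otherwise, $\mathbb E|a^l-\bar a^l|\le1/L$ for all $l$, and $\mathbb E\|p^j(a)-\bar p\|_1\le2d/L$ for all $j\ge1$. Hence
$$|\bar T_j-\phi_j(\bar p)|\le\frac{4d}L=\frac1{4d}.$$
Since $\|\psi(\bar p)\|_1=1$, some $j$ has $|\phi_j(\bar p)-\bar a^j|\ge1/d$. Propose for this agent the grid point $b$ nearest to $\phi_j(\bar p)$. Then $|\bar a^j-\bar T_j|\ge3/(4d)$ and $|b-\bar T_j|\le1/(2d)$. So (B.5) is at least $5/(16d^2)\ge3/(4L^2)$.

Each unsolved step thus pays at least $3/(8L^2d^2n^2)\ge3/(2m^2)$ in expectation. At a solved step, the proposal of case 2 pays at least zero. Under this deviation, the expected number of unsolved steps is therefore at most $H/3$. Some step is solved with probability at least $2/3$.

**The reduction.** Run the given algorithm, answering each query to $R$ with at most $2^d$ queries to $\psi$. Then simulate its output against the deviation above. Each step takes at most $2^d$ queries to choose the proposal and $2^d$ to compute the rewards.

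This finds a zero with probability at least $1/3$, using at most $2^{d+1}(q+H)$ queries. Repeating until success and applying Theorem B.3 gives

$$3\cdot2^{d+1}(q+H)\ge(n/C^d)^{d-1}.$$

Since $d-1=K-2$ and $n=\Omega_K(m)$, the theorem follows. ∎

### B.6 Proof of Theorem 3.4

We make Proposition 2.1 constructive by a conditional-gradient method (Frank and Wolfe, 1956). Proceed backward in $t$ with $Q_t=R+PV_{t+1}$, and put $\eta=1/H$.

Fix $(t,s)$. A call to the solver on $D$ returns an $\eta$-Nash equilibrium $x_D$ of the subgame, and hence a point $y_D=Q_t(s,x_D)$. These points lie in an affine space of dimension at most $K$. Their squared Euclidean distances are at most $\sigma^2=NH^2$.

For each agent $i$, maintain an explicit convex combination $z_i$ of points $y_D$ with $i\in D$. Start from $z_i=y_{\{i\}}$. Write

$$\bar z=\frac1N\sum_iz_i,\qquad u_i=z_i-\bar z,\qquad\Phi=\sum_i\|u_i\|_2^2,\qquad\kappa=\frac{\eta^2}{4N}.$$

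While $\Phi>\eta^2/4$, find a probability vector $w$ with support $D$ of size at most $K+1$ such that

$$\sum_iw_iu_i=0,\qquad\sum_iw_i\|u_i\|_2^2\ge\Phi/N.$$

To find it, start from the uniform vector. As long as the support has more than $K+1$ elements, the vectors $(u_i,1)$ on the support are linearly dependent. Move along a dependency, in a direction that does not decrease the second sum, until a weight vanishes.

Call the solver on $D$. Since $\sum_iw_iu_i=0$,

$$\sum_iw_i\langle u_i,z_i-y_D\rangle=\sum_iw_i\|u_i\|_2^2>\kappa.$$

So some $i\in D$ has $\langle u_i,z_i-y_D\rangle>\kappa$. Replace $z_i$ by $(1-\alpha)z_i+\alpha y_D$, where $\alpha=\kappa/\sigma^2$. With the old center held fixed, $\Phi$ falls by at least

$$2\alpha\kappa-\alpha^2\sigma^2=\kappa^2/\sigma^2.$$

Recentering can only lower it further. Initially $\Phi\le N\sigma^2$, so the loop ends after $\operatorname{poly}(N,H)$ calls.

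At termination, $\|z_i-z_1\|_\infty\le2\sqrt\Phi\le\eta$. Use the maintained combinations as menus and set $V_t(s)=z_1$. Then $V=V^\nu$ exactly for the control given by agent 1's menus. This preserves (2.2) and gives $\rho\le\Delta$. Lemma B.2 bounds the gap by $10\Delta\Lambda+5\le15\Delta\Lambda$. Since $\mu$ is deterministic, every relevant profile is supported on at most $m^{K+2}$ joint actions, which gives the operation count.

If $K=1$, both payoffs in a two-player subgame are affine functions of one scalar. If the slopes have opposite signs, the subgame is zero-sum up to positive affine transformations. Otherwise, some joint action maximizes both payoffs. In either case it is solved to accuracy $\eta$ in $\operatorname{poly}(m,H)$ operations. If $K$ and $m$ are fixed, a grid search over mixed actions takes $\operatorname{poly}(H)$ operations. ∎

### B.7 Proof of Theorem 3.5

**The Bellman inclusion.** Fix a state $s_0$. For a stationary control $\nu$, consider the linear system

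$$y+h(s)=\mathbb E_{a\sim\nu(s)}(R+Ph)(s,a),\qquad h(s_0)=0.$$

Under Assumption 3.3 it has a unique solution $(y^\nu,h^\nu)$ (Puterman, 1994, Section 8.2). The solution is continuous in $\nu$ by Cramer's rule. Solving the same system with $F$ in place of $R$ and multiplying by $\Gamma$ shows that $h^\nu(s)\in\mathcal L$.

Put $Q^\nu=R+Ph^\nu$ and define

$$\mathcal T(\nu)=\big\{\nu':\ \mathbb E_{a\sim\nu'(s)}Q^\nu(s,a)\in\mathrm{Val}(Q^\nu(s,\cdot))\text{ for all }s\big\}.$$

This set is nonempty by Proposition 2.1. It is convex because the Helly value is convex.

The correspondence $\mathrm{Val}$ has a closed graph. Indeed, each point of each hull is a convex combination of $N+1$ payoff vectors. The $(K+1)$-local profiles form a compact set, and best-response inequalities are preserved under limits. Hence $\mathcal T$ also has a closed graph. Kakutani's theorem gives $\nu\in\mathcal T(\nu)$, which is (3.1).

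**The equilibrium.** Choose menus that witness (3.1). For any horizon, the functions $V_t=h-ty$ and $Q_t=R+PV_{t+1}$ satisfy Lemma B.2 with $\eta=0$. They also satisfy

$$\rho\le\rho_0:=1+\max_{s,s'}\|h(s)-h(s')\|_\infty.$$

Run Algorithm 1 afresh on consecutive blocks of lengths $1,2,4,\dots$. Start from any history at step $t_0$, and apply the lemma to the part of each block that lies in $[t_0,T]$. These blocks have length at most $T$, and the terms involving $h$ telescope. Summing a geometric series gives

$$\mathbb E\sum_{t=t_0}^T(r^j_t-y^j)\le O\big(\rho_0\sqrt{T\log(2NT)}\big)$$

for every policy of agent $j$. Under compliance, the same bound holds in absolute value. Divide by $T$ and let $T\to\infty$. ∎

### B.8 Proof of Theorem 3.6

Run the backward induction of Section 2.2 with $k=K$ in Proposition 2.1. For each set $B$ of at most $K$ agents, this gives a menu $\lambda^B_{t,s}$ of $K(K+1)$-local profiles at which every member of $B$ best responds. All these menus have mean $V_t(s)$, and $V$ is again the value of a Markov control.

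Define the public temporal-difference error

$$\zeta_t=\frac{c+\Gamma f_t+V_{t+1}(s_{t+1})-Q_t(s_t,x_t)}{2\tau}.$$

By (2.2) and Assumption 3.4, $\zeta_t\in\mathcal L\cap[-1,1]^N$.

**The policy.** Put $\alpha=\sqrt{2N\log(2H)/H}$ and $\kappa=\sqrt{2\log N/H}$. Maintain a set of suspects, starting from $U_1=\mathcal N$. At step $t$:

1. Let $p_t$ be the distribution on $U_t$ proportional to $\exp(\kappa\sum_{u<t}\zeta^i_u)$, as in Freund and Schapire (1997). If $U_t$ is empty, let $p_t=0$.
2. Among vectors $w\ge0$ supported on $U_t$ with $\Gamma^\top w=\Gamma^\top p_t$, take a basic solution $w_t$ that minimizes $\|w\|_1$. Its support $B_t$ has at most $K$ elements, and $\|w_t\|_1\le1$.
3. Choose $x_t$ from $\lambda^{B_t}_{t,s_t}$ by the balancing rule with $\rho=2\tau$, and play it.
4. Permanently remove every suspect $i$ for which
$$M^i_t:=\sum_{u\le t}w^i_u\big(\zeta^i_u-\alpha/2\big)>\frac{\log(2H)}\alpha.$$

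This policy uses only states and signals. For any policy of agent $j$, telescoping gives

$$\mathbb E\sum_tr^j_t-V^j_1(s_1)=\mathbb E\sum_t\big(2\tau\zeta^j_t+d^j_t\big).$$

Lemma B.1 bounds $|\sum_td^j_t|$ by $2\tau\sqrt{2H\log(2N)}$. Under compliance, $\mathbb E\zeta_t=0$. It remains to bound $\mathbb E\sum_t\zeta^j_t$ when $j$ deviates.

**The deviator remains a suspect.** If $w^j_t>0$, then $j$ best responds at $x_t$. So $\zeta^j_t$ has nonpositive conditional mean, whatever $j$ plays. By Hoeffding's lemma and $(w^j_t)^2\le w^j_t$, the process $\exp(\alpha M^j_t)$ is a supermartingale. By Ville's maximal inequality, $j$ is removed with probability at most $1/(2H)$.

**The weighted error is small.** Each $M^i_t$ rises by at most one per step and is frozen once $i$ is removed. Hence $M^i_H\le\log(2H)/\alpha+1$ for every $i$. Since $\zeta_t\in\mathcal L$, along every history

$$\sum_t\langle p_t,\zeta_t\rangle=\sum_t\langle w_t,\zeta_t\rangle\le\sum_iM^i_H+\frac{\alpha H}2\le\sqrt{2NH\log(2H)}+N.$$

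**The deviator's error is small.** Let $W_t=\sum_{i\in U_t}\exp(\kappa\sum_{u<t}\zeta^i_u)$. Removals only decrease this sum, so Hoeffding's lemma gives

$$W_{t+1}\le W_t\exp\big(\kappa\langle p_t,\zeta_t\rangle+\kappa^2/2\big).$$

If $j$ is never removed, it follows that

$$\sum_t\zeta^j_t\le\sum_t\langle p_t,\zeta_t\rangle+\sqrt{2H\log N}.$$

Otherwise $\sum_t\zeta^j_t\le H$. Therefore

$$\mathbb E\sum_t\zeta^j_t\le\sqrt{2NH\log(2H)}+N+\sqrt{2H\log N}+\frac12.$$

For $N\le H$, this proves the theorem. For $N>H$, the gap is trivially at most $H\le\sqrt{NH}$. ∎
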